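# Data-driven distributionally robust control of jump linear systems: a short proof of a corrected stability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stability theorem of Schuurmans and Patrinos for output feedback control of Markov jump linear systems with unknown transition probabilities. Their gain is recomputed at every step from a linear matrix inequality (LMI), in which we correct one misprinted sign. If arbitrary solutions of the LMI are allowed, the theorem is false, and we give a counterexample. We then give an elementary proof of two valid forms. First, under the original hypotheses, almost surely all but finitely many of the gains are individually stabilizing. Second, if the Lyapunov matrices are kept fixed and boundedly many transitions are missing from the data, then the time-varying closed loop is exponentially mean-square stable. The second form follows from one substitution in the LMI and the multinomial theorem. It needs no concentration inequality, no ergodicity and no condition on the confidence levels.

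## I. Introduction

### A. Background and motivation

A Markov jump linear system switches between finitely many linear models according to a Markov chain. When the transition matrix is unknown, a controller can estimate it during operation and guard against all matrices in an *ambiguity set* around the estimate.

Schuurmans and Patrinos [1] carry out this program using only output measurements. An observer recovers past mode transitions, and an LMI over the resulting ambiguity sets yields a gain $K_t$. Their theorem [1, Thm. IV.1] asserts that $u_t=K_ty_t$ is mean-square stabilizing if the LMI is always feasible and the confidence levels are summable. Our objective is to prove as much of this statement as is true, by the most elementary means.

### B. Related work

The proof in [1] rests on four results: the output feedback theorem of Shu, Lam and Xiong [2], a concentration inequality, the Borel–Cantelli lemma and a Lyapunov criterion from [3]. It concludes that a Lyapunov inequality holds at every step after an almost surely finite time.

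Two gaps separate this from mean-square stability. First, the Lyapunov matrices may change with time, and switching between stabilizing gains can destabilize a system [8], [9]. Second, almost sure finiteness of a transient does not bound its second moment. A scalar that starts at one, doubles before time $T$ and vanishes from then on has second moment $4^t\,\mathbb P[T>t]$, which can diverge even if these probabilities are summable.

For predictive control, the transient is handled in [4, Lem. IV.4] by assuming a compact invariant set; see also [5]. No such set is assumed in [1]. Adaptive control with observed modes is studied in [6], and [7] treats piecewise constant transition matrices under compactness and dwell-time assumptions. We know of no other proof of [1, Thm. IV.1].

Both of our tools are classical. Removing slack variables by evaluating an LMI along the dynamics is the easy direction of Finsler's lemma [10]. The LMI itself is due to [2], and a parametrization by a state feedback gain appears earlier in [11]. Our path weights are a variant of Laplace's rule of succession, and their comparison with the true probabilities is a standard estimate in universal coding [12]. We are not aware of an earlier use of that estimate for this stability problem.

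### C. Contributions

The theorem of [1] cannot be proved as printed, because Section V refutes it. Theorem IV.1 replaces it, for the sign-corrected LMI, by two statements.

1. Under the hypotheses of [1], almost surely each sufficiently late gain satisfies the Lyapunov inequality and is stabilizing when held fixed. This is the full conclusion reached by the proof in [1]. We obtain it without invoking [2] or [3].
2. The conclusion stated in [1], namely $\mathbb E[x_tx_t^\top]\to0$, holds with an exponential rate if the Lyapunov matrices do not change and boundedly many transitions are missing. Both conditions are implicit in [1]: its criterion (15) uses the same matrices at all times, and its data set is written as the complete list of transitions.

The second statement is simple because we never ask whether the ambiguity sets contain the true distribution. There is then no exceptional event and no random transient to control.

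Section III, which is independent of this proof, shortens the argument of [1] that the observation window is bounded for mode observable systems with discerning inputs. It also shows that one extra update rule then guarantees our condition on the data.

### D. Notation

We write $\theta_{[k,l]}=(\theta_k,\dots,\theta_l)$ and $\|x\|_V^2=x^\top Vx$. The Euclidean norm is $\|\cdot\|$, and $\preceq$, $\prec$ denote the semidefinite and definite orders. The probability simplex in $\mathbb R^d$ is $\Delta_d$, and $P_{i:}$ is the $i$th row of $P$.

## II. Preliminaries and problem statement

Consider the system
$$
x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t,\qquad y_t=C_{\theta_t}x_t, \tag{1}
$$
where $(\theta_t)$ is a Markov chain on $W=\{1,\dots,d\}$ with unknown transition matrix $P$. We fix arbitrary initial values $x_0,\theta_0$. The observer and the controller are deterministic and causal, so everything they compute at time $t$ is a function of the *path* $\theta_{[0,t]}$.

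The transition counts of a path are
$$
n_{t,ij}=|\{k<t\mid \theta_k=i,\ \theta_{k+1}=j\}|,\qquad n_{t,i}=\sum_j n_{t,ij}.
$$
The controller has a record $\mathcal D_t$ of some of these $t$ transitions. Where indicated, we require it to be nearly complete.

**Assumption II.1.** There is a constant $D\in\mathbb N$ such that, for every $t$, at most $D$ of the first $t$ transitions are missing from $\mathcal D_t$.

### A. Mode observability

The following notions, from [1], [13], [14], are needed only for the observer. Two paths are *indiscernible* for an input sequence if, from suitable initial states, they produce the same outputs.

**Definition II.2.** Let $\nu,\omega\in\mathbb N$ with $\nu+\omega<N$. A sequence of $N$ inputs is *discerning* if any two paths in $W^{N+1}$ that are indiscernible for it agree at positions $\nu,\dots,N-\omega$. System (1) is $(N,\nu,\omega)$-*mode observable* (MO) if almost every sequence of $N$ inputs is discerning.

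## III. Online mode estimation

### A. Consistent mode sequences

At time $t$, the observer considers the paths on the window $[t-N_t,t]$ that can explain the inputs and outputs in that window. They include the true path and are pairwise indiscernible. A mode is *identified* if they all agree on it. A transition is recorded once both of its modes are identified.

**Lemma III.1.** An $(N,\nu,\omega)$-MO system is $(N',\nu,\omega)$-MO for all $N'\ge N$.

*Proof.* For almost every sequence of $N'$ inputs, all blocks of $N$ consecutive inputs are discerning. Two indiscernible paths remain indiscernible on each subwindow $[s,s+N]$, starting from the states they reach at time $s$. They therefore agree on $[s+\nu,s+N-\omega]$ for $0\le s\le N'-N$. These ranges cover all positions $\nu,\dots,N'-\omega$. ∎

### B. Window size selection

Start from $N_0=0$ and fix an integer $n_c\ge1$. In [1], the window grows by one whenever

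(a) it contains no $n_c$ consecutive identified modes.

This rule does not monitor missed transitions. We therefore also consider growing the window by one whenever either (a) holds or

(b) the number $\ell_t$ of missing transitions exceeds $N_t$.

**Proposition III.2.** Let (1) be $(N,\nu,\omega)$-MO, and let the inputs in the window be discerning whenever $N_t\ge N$.

(i) Under rule (a), $N_t\le\max\{N,\nu+\omega+n_c-1\}$, and $n_c$ consecutive modes are identified at all but finitely many times.

(ii) Under rules (a) and (b) with $n_c=2$, we have $N_t\le2N$, and Assumption II.1 holds with $D=2N$.

*Proof.* (i) At the stated window size, the identified positions $\nu,\dots,N_t-\omega$ number at least $n_c$, so (a) cannot occur. Each occurrence of (a) increases $N_t$, so there are finitely many.

(ii) Since $\ell_{t+1}\le\ell_t+1$, rule (b) gives $\ell_t\le N_t+1$ by induction. This suffices up to and including the first time $t_0$, if any, with $N_{t_0}=N$. From then on, (a) does not occur, and each transition $(\theta_k,\theta_{k+1})$ with $k\ge t_0$ is recorded by time $k+1+\omega$. Hence $\ell_t\le\ell_{t_0}+\omega\le2N$, and (b) cannot raise $N_t$ beyond $2N$. ∎

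## IV. Distributionally robust control

### A. Data-driven ambiguity sets

Let $m_{t,i}$ be the number of recorded transitions leaving mode $i$, and let $\hat p_{t,i}$ be the empirical distribution of their destinations. For given confidence levels $\beta_t\in[0,1)$, the ambiguity sets of [1] are the polytopes
$$
\mathcal A_{t,i}=\Big\{q\in\Delta_d\ \Big|\ \|q-\hat p_{t,i}\|_1\le\sqrt{2(d\log2-\log\beta_t)/m_{t,i}}\Big\}. \tag{2}
$$
If $m_{t,i}=0$, we take $\mathcal A_{t,i}=\Delta_d$ and let $\hat p_{t,i}$ be uniform. The analysis in [1] starts from the coverage bound
$$
\mathbb P[P_{i:}\notin\mathcal A_{t,i}]\le\beta_t\qquad\text{for all }t,i. \tag{3}
$$
For an independent sample of fixed size, this is the Bretagnolle–Huber–Carol inequality [15, A.6.6]. Since the sample sizes here are random, Lemma A.1 gives a substitute for readers who prefer not to assume (3).

### B. Controller design

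The feedback $u_t=K_ty_t$ gives the closed loop
$$
x_{t+1}=F_{t,\theta_t}x_t,\qquad F_{t,i}=A_i+B_iK_tC_i. \tag{4}
$$
It is *mean-square stable* if $\mathbb E[x_tx_t^\top]\to0$, or equivalently $\mathbb E\|x_t\|^2\to0$. The Lyapunov condition [1, (15)] asks for matrices $U_i\succ0$ with
$$
\sum_jP_{ij}F_{t,j}^\top U_jF_{t,j}\prec U_i,\qquad i\in W. \tag{5}
$$

Fix $c>0$. Given $\alpha>0$ and state feedback gains $M_i$, the design problem at time $t$ is
$$
\begin{aligned}
\gamma^\star=\min\ &\gamma\\
\text{subject to }&\gamma\ge-c,\quad Q\succ0,\quad \begin{bmatrix}V_{1,i}&V_{2,i}^\top\\V_{2,i}&V_4\end{bmatrix}\succ0,\\
&O_i(q)\prec\gamma I\quad\text{for all }i\in W\text{ and all vertices }q\text{ of }\mathcal A_{t,i},
\end{aligned} \tag{6}
$$
and the gain is $K_t=Q^{-1}L$. The matrix $O_i(q)$ is listed in Appendix B, where the corrected sign is explained. It is affine in $q$ and linear in the matrix variables $V_{1,i},V_{2,i},V_4,Q,L,H_{1,i},H_{2,i},G_{1,i},G_{2,i}$.

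For $z=(x,u,\xi,0)$, multiplying out its blocks with $L=QK_t$ gives
$$
\begin{aligned}
z^\top O_i(q)z={}&\sum_jq_j\|\xi\|_{V_{1,j}}^2-\|x\|_{V_{1,i}}^2\\
&+2\,(x^\top H_{1,i}+u^\top H_{2,i}+\xi^\top G_{1,i})(A_ix+B_iu-\xi)\\
&+2\alpha\|M_ix-K_tC_ix\|_Q^2-2\alpha\|u-K_tC_ix\|_Q^2 .
\end{aligned} \tag{7}
$$

**Theorem IV.1.** Suppose that at every time $t$, for some $\alpha>0$ and $(M_i)$, the gain $K_t$ comes from a solution of (6) with $\gamma^\star<0$.

(i) Let $\sum_t\beta_t<\infty$. Suppose either that (3) holds, or that the chain is ergodic and Assumption II.1 holds. Then, almost surely, for all sufficiently large $t$, condition (5) holds with matrices $U_i$ that may depend on $t$, and the gain $K_t$, held fixed, is mean-square stabilizing.

(ii) Suppose that Assumption II.1 holds and that the matrices $V_{1,i}$ keep their initial values. Choose an integer $\kappa\ge2$ with $V_{1,i}\preceq\kappa cI$ for all $i$, and put $a=\kappa(D+d)$. Then, whatever $P$ and $(\beta_t)$ are, the closed loop (4) satisfies
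$$
\mathbb E\|x_t\|^2\le\kappa\,(t+1)^{ad}\,(1-1/\kappa)^t\,\|x_0\|^2. \tag{8}
$$
In particular, $u_t=K_ty_t$ is mean-square stabilizing.

*Proof.* Multiplying all variables by $c/|\gamma^\star|$ preserves feasibility, so $\gamma^\star=-c$. Since $O_i$ is affine in $q$, we have $O_i(q)\prec-cI$ on all of $\mathcal A_{t,i}$. Write $V_i=V_{1,i}/c$ and $V(q)=\sum_jq_jV_j$.

Substitute $u=K_tC_ix$ and $\xi=F_{t,i}x$ in (7). The second line vanishes, the third is nonnegative, and the left side is at most $-c\|x\|^2$. Hence
$$
F_{t,i}^\top V(q)F_{t,i}\preceq V_i-I\qquad\text{for all }q\in\mathcal A_{t,i}. \tag{9}
$$

(i) Almost surely, $P_{i:}\in\mathcal A_{t,i}$ for all $i$ and all large $t$. This follows from (3) and the Borel–Cantelli lemma in the first case, and from Lemma A.1 in the second. For such $t$, put $U_i=V(P_{i:})$. Then (9) gives
$$
\sum_jP_{ij}F_{t,j}^\top U_jF_{t,j}\preceq\sum_jP_{ij}(V_j-I)=U_i-I,
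$$
which implies (5). Along a trajectory $(\xi_k)$ of the system with this gain held fixed, (9) shows that $\mathbb E\|\xi_k\|^2_{V_{\theta_k}}$ drops by at least $\mathbb E\|\xi_k\|^2$ at step $k$. Thus $\sum_k\mathbb E\|\xi_k\|^2<\infty$.

(ii) Give each path $\theta_{[0,t]}$ the weight
$$
w_t=\prod_{k<t}\frac{n_{k,\theta_k\theta_{k+1}}+1}{n_{k,\theta_k}+a},
$$
and let $S_t=\sum w_t\|x_t\|^2_{V_{\theta_t}}$, summed over the paths of positive probability. We show that $S_t$ contracts and that the weights dominate the probabilities up to a polynomial factor.

By (9), $I\preceq V_j\preceq\kappa I$, so $V_j\preceq\kappa V(q)$ for every $q\in\Delta_d$. Consider a path with $\theta_t=i$. In the sum $\sum_j(n_{t,ij}+1)V_j$, the recorded transitions contribute $m_{t,i}V(\hat p_{t,i})$, and at most $D+d$ single terms $V_j$ remain. Therefore
$$
\sum_j\frac{n_{t,ij}+1}{n_{t,i}+a}\,V_j\preceq V(\hat p_{t,i}).
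$$
The state $x_{t+1}=F_{t,i}x_t$ does not depend on the next mode $j$. Applying (9) at $q=\hat p_{t,i}$ yields
$$
\sum_j\frac{n_{t,ij}+1}{n_{t,i}+a}\,\|x_{t+1}\|_{V_j}^2\le\|x_t\|_{V_i}^2-\|x_t\|^2\le(1-1/\kappa)\|x_t\|_{V_i}^2 .
$$
Multiplying by $w_t$ and summing over paths gives $S_{t+1}\le(1-1/\kappa)S_t$. Also $S_0\le\kappa\|x_0\|^2$.

Now group the factors of $w_t$ by their mode of origin:
$$
w_t=\prod_i\frac{\prod_jn_{t,ij}!}{a(a+1)\cdots(a+n_{t,i}-1)}
\ \ge\ (t+1)^{-ad}\prod_i\frac{\prod_jn_{t,ij}!}{n_{t,i}!}
\ \ge\ (t+1)^{-ad}\prod_{i,j}P_{ij}^{\,n_{t,ij}}.
$$
The first inequality uses $a(a+1)\cdots(a+n-1)=n!\binom{n+a-1}{a-1}\le n!\,(n+1)^a$. The second holds because a single term in the multinomial expansion of $(\sum_jP_{ij})^{n_{t,i}}=1$ is at most one.

The last product is the probability of the path. Since $V_j\succeq I$, it follows that $\mathbb E\|x_t\|^2\le(t+1)^{ad}S_t$, which gives (8). ∎

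**Remark IV.2.** Keeping the $V_{1,i}$ fixed does not endanger feasibility, provided the initial $\alpha$ and $(M_i)$ may be reused. Indeed, $\mathcal A_{0,i}=\Delta_d$, so the initial solution solves every later problem as well. The gain and the other variables remain free to adapt to the data.

**Remark IV.3.** The Lyapunov matrices may also be updated occasionally. Suppose that $V_{1,i}\preceq\kappa cI$ at all times, and that on every path the family $(V_{1,i})_i$ changes at most $s_t$ times up to time $t$. At a change, $V_j^{\rm new}\preceq\kappa I\preceq\kappa V_j^{\rm old}$. Dividing the weight by $\kappa$ at each change therefore preserves the contraction of $S_t$. Under Assumption II.1, the bound (8) then holds with an extra factor $\kappa^{s_t}$, and the decay is still exponential if $s_t=o(t)$.

## V. Illustrative example

We show that some restriction on the choice of solutions is necessary. Take one mode, with $A=0$, $B=C=I_2$ and the stabilizing state feedback gain $M=0$. The assumptions of [1] on the chain and on mode observability hold trivially, as do (3) and Assumption II.1. Let
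$$
K=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad V=\begin{bmatrix}1&0\\0&17\end{bmatrix},
$$
so that $\|x\|_V^2-4\|Kx\|_V^2=\|x\|^2$. Dropping the mode index, choose in (6)
$$
V_1=G_1=V,\qquad Q=V_4=V/\alpha,\qquad L=QK,\qquad H_1=H_2=G_2=V_2=0.
$$
Since $H_1=0$, the corrected sign plays no role. For $z=(x,u,\xi,\eta)$,
$$
z^\top Oz=-\|x\|^2-\|u-2Kx\|_V^2-\|\xi-u\|_V^2-\tfrac1\alpha\|\eta-Kx-u\|_V^2+\tfrac1\alpha\|Kx+u\|_V^2 .
$$
For all large $\alpha$, the first two terms dominate the last, so $O\prec0$. After scaling, we obtain for any $c>0$ a minimizer of (6) with $\gamma^\star=-c$ and gain $K$. Exchanging the two coordinates gives a minimizer with gain $K^\top$.

Use $K$ at even times and $K^\top$ at odd times. With any summable $(\beta_t)$, all hypotheses of [1, Thm. IV.1] hold. Yet from $x_0=(0,1)$ we get $\|x_t\|=2^t$.

## VI. Conclusion

The stability theorem of [1] fails if the LMI solution may be chosen freely at each step. The eventual stability of the individual gains follows from a single substitution and the coverage of the ambiguity sets. With fixed Lyapunov matrices and a nearly complete record of transitions, the same substitution and a count over paths give exponential mean-square stability of the adaptive loop. This last argument uses only the centers of the ambiguity sets. It would be interesting to quantify how much their radii reduce the polynomial factor in (8).

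## Appendix

### A. Technical lemma

This lemma accounts for the randomness of the sample sizes, which [1] does not address. It is not needed for Theorem IV.1(ii), nor for Theorem IV.1(i) if (3) is granted as in [1].

**Lemma A.1.** Let the chain be ergodic, let Assumption II.1 hold, and let $\sum_t\beta_t<\infty$. Then, almost surely, $P_{i:}\in\mathcal A_{t,i}$ for all $i$ and all large $t$.

*Proof.* We use two standard facts.

- A centered random variable $\zeta$ with values in an interval of length one satisfies $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2/8}$ for all real $\lambda$ [16].
- A finite ergodic chain has a stationary distribution $\pi>0$, and $n_{t,i}=\pi_it+O(t^{2/3})$ almost surely. This is a weak form of the law of the iterated logarithm [17, Thm. 17.0.1].

Replacing $\beta_t$ by $\max\{\beta_t,(t+2)^{-2}\}$ preserves summability and can only shrink the sets (2). We may thus assume that $b_t:=-\log\beta_t=O(\log t)$. For $i\in W$, $J\subseteq W$ and $t\ge1$, put
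$$
X_t=\sum_{j\in J}(n_{t,ij}-n_{t,i}P_{ij}),\qquad \lambda_t=\sqrt{\frac{8b_t}{\pi_it}},\qquad Z_t=\lambda_tX_t-\frac{\lambda_t^2}{8}n_{t,i}-b_t .
$$
Applying the first fact conditionally at each of the $t$ steps, with the deterministic value $\lambda_t$, gives $\mathbb Ee^{Z_t}\le\beta_t$. Hence $\sum_te^{Z_t}<\infty$ and $Z_t\to-\infty$ almost surely, for each of the finitely many pairs $(i,J)$.

Suppose that $P_{i:}\notin\mathcal A_{t,i}$. Let $m=m_{t,i}$, and let $J$ be the set of coordinates where $\hat p_{t,i}$ exceeds $P_{i:}$. The recorded transitions contribute $\frac m2\|\hat p_{t,i}-P_{i:}\|_1\ge\sqrt{mb_t/2}$ to $X_t$, and the missing ones contribute at least $-D$. Since $n_{t,i}\le m+D$,
$$
Z_t\ge-b_t\Big(1-\sqrt{m/(\pi_it)}\Big)^2-D\big(\lambda_t+\lambda_t^2/8\big).
$$
By the second fact, the right side tends to zero almost surely. The inequality can therefore hold for only finitely many $t$. ∎

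### B. LMI-based controller design

The symmetric matrix $O_i(q)$ has the following blocks on and below its diagonal:
$$
\begin{aligned}
O_{11}&=H_{1,i}A_i+(H_{1,i}A_i)^\top-V_{1,i}+2\alpha M_i^\top QM_i-2\alpha\big(M_i^\top LC_i+(M_i^\top LC_i)^\top\big),\\
O_{21}&=H_{2,i}A_i+(H_{1,i}B_i)^\top+2\alpha LC_i,\\
O_{22}&=H_{2,i}B_i+(H_{2,i}B_i)^\top-2\alpha Q,\\
O_{31}&=G_{1,i}A_i-H_{1,i}^\top,\qquad O_{32}=G_{1,i}B_i-H_{2,i}^\top,\\
O_{33}&=\textstyle\sum_jq_jV_{1,j}-G_{1,i}-G_{1,i}^\top,\\
O_{41}&=G_{2,i}A_i+LC_i,\qquad O_{42}=G_{2,i}B_i+Q,\\
O_{43}&=\textstyle\sum_jq_jV_{2,j}-G_{2,i},\qquad O_{44}=V_4-2Q.
\end{aligned}
$$
The appendix of [1] writes $Q_4$ for $Q$ and attaches a mode index to $V_4$. The latter makes no difference here, since the last block row does not enter (7).

The only other change is in $O_{31}$, where [1] prints $+H_{1,i}^\top$. To see that this is a misprint, take one mode and the scalars
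$$
A=-2,\quad B=1,\quad C=0,\quad M=\tfrac32,
$$
$$
H_1=2,\quad H_2=G_1=V_1=1,\quad L=G_2=V_2=0,\quad Q=V_4=\tfrac3{2\alpha}.
$$
With the plus sign, the diagonal of $O$ is $(-\tfrac94,-1,-1,-Q)$, and its only nonzero off-diagonal entries are $O_{42}=O_{24}=Q$. Thus $O\prec0$ for all $\alpha>\frac32$. The printed LMI would therefore certify an unstable plant whose output is identically zero.
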